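\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Control barrier functions that are compatible by design\\
for convex position constraints and bounded acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
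\maketitle

\begin{abstract}
Multiple control barrier functions (CBFs) are usually designed one constraint at a time, and their compatibility with the input bound is checked afterwards. We ask when this check can be dropped without giving up much of the largest invariant safe set, and answer the question for the double integrator in $\R^d$ with convex position constraints. We impose the classical braking barrier with deceleration $a$ on every half-space that the constraints imply. The resulting set contains all states that can be kept safe with acceleration $a$, and it is control invariant with acceleration $\sqrt d\,a$. The factor $\sqrt d$ holds for any number and geometry of constraints and is sharp for this construction. The construction combines only $d$ half-space constraints at a time, and no design that combines fewer achieves any finite factor. For a compact constraint set, a position tolerance $\delta$ and a fixed acceleration bound above $\sqrt d\,a$, we give $O(\log(1/\delta))$ explicit, robustly compatible CBFs. With spherical obstacles, control invariance persists at the cost of a clearance quadratic in the stopping distance. For $d\ge3$, no design that combines boundedly many constraints avoids such a cost.
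\end{abstract}

\section{Introduction}

A control barrier function (CBF) turns a state constraint into a linear inequality on the input, which a quadratic program (QP) then enforces online \cite{ames}. Much of the appeal of the method lies in its modularity: each constraint receives its own barrier, and the inequalities are stacked. With bounded inputs, however, the stacked inequalities may have no common solution even when each barrier is valid by itself.

One response is to verify compatibility once the barriers are chosen. Tan and Dimarogonas \cite{tan} do so for Lipschitz systems by sampling and refining a grid, at a cost exponential in the state dimension. Sum-of-squares programs \cite{isaly} and vertex certificates \cite{mousavi} apply under polynomial or convex structure. Any such check must be repeated when the constraints change, and a failed check does not say how to repair the barriers.

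Another response is to build compatibility into the design. This has been done for single-output systems without input bounds \cite{xu} and for box constraints on second-order systems \cite{cortez,spiller}. Invariant sets for second-order systems with linear position constraints are constructed in \cite{alyaseen}, and in \cite{breeden} barriers are added iteratively until the conflicts disappear.

Closest to this paper are braking barriers \cite{wang} and backup CBFs \cite{chen}. A braking barrier is exact for one wall, but several of them can conflict. For chains of robots, no fixed reduction of the assumed deceleration removes all conflicts \cite{wu}. Barriers derived from one backup controller never conflict, but they discard every state that needs a different maneuver. We know of no earlier barrier construction that combines boundedly many constraints at a time, respects the input bound on every polyhedron, and loses only a geometry-independent factor of actuation.

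In this paper, we determine how many constraints must be combined to obtain such a guarantee for the double integrator in $\R^d$ with a Euclidean acceleration bound. We show that
\begin{enumerate}
\item for a compact convex position set and a tolerance $\delta$, logarithmically many explicit CBFs are robustly compatible, with an explicit class $\mathcal K$ function (Theorem~\ref{thm:finite});
\item with no tolerance at all, combining $d$ half-space constraints at a time gives a control invariant set at the price of a factor $\sqrt d$ in acceleration, whereas combining fewer has infinite price (Theorem~\ref{thm:order});
\item control invariance extends to any family of spherical obstacles, with a clearance loss whose order is optimal for $d\ge3$ (Theorem~\ref{thm:obstacles}).
\end{enumerate}
The repair consists of adding barriers for \emph{redundant} constraints. Once these are present, barriers that are active together have normals at mutual angles of at most $90^\circ$, so they cannot demand opposite inputs.

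\section{Preliminaries}

\textit{Notation}: $|\cdot|$ is the Euclidean norm, $\B$ is the closed unit ball, and $s_+=\max(s,0)$. The projection onto a nonempty closed convex set $\cS$ is $\pi_\cS$, and $\dist(z,\emptyset)=\infty$. The functions $\dist(\cdot,\cS)$ and $\dist^2(\cdot,\cS)$ are convex, and the latter has the Lipschitz gradient $2(z-\pi_\cS(z))$. An extended class $\mathcal K$ function is continuous, strictly increasing, and zero at zero.

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\U,
\end{equation}
with $f,g$ locally Lipschitz and $\U$ nonempty, compact and convex. A set is \emph{control invariant} if, from each of its points, some measurable input keeps the solution in the set for all $t\ge0$. We use the compatibility notion of \cite{tan}, in which one input has to serve all barriers.

\begin{definition}[Compatible CBFs]\label{def:compatible}
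Finitely many $C^1$ functions $h_j$, with extended class $\mathcal K$ functions $\alpha_j$, are compatible on an open set $\cD\supseteq\cC=\{x:h_j(x)\ge0\ \forall j\}$ if for every $x\in\cD$ there is $u\in\U$ such that
\begin{equation}\label{eq:cbf}
\nabla h_j(x)^\top(f(x)+g(x)u)+\alpha_j(h_j(x))\ge\eta\quad\forall j
\end{equation}
with $\eta=0$. They are robustly compatible with level $\eta$ if this holds with $\eta>0$.
\end{definition}

Our main results concern the double integrator
\begin{equation}\label{eq:di}
\dot q=v,\qquad \dot v=u,\qquad x=(q,v)\in\R^d\times\R^d.
\end{equation}
Fix $a>0$. For a closed set $\cS\subseteq\R^d$, the \emph{viability kernel} $\cV_a(\cS)$ consists of the states from which some input with $|u|\le a$ keeps $q(t)\in\cS$ forever. No method can certify a larger set with this input bound. We write $L=|v|^2/(2a)$ for the stopping distance.

A \emph{wall} is a closed half-space $\{p:\nu^\top p\le b\}$ with $|\nu|=1$. For a set $I$ of walls, $\cS_I$ denotes their intersection.

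\begin{definition}[Modular design]\label{def:modular}
A design of order $k\ge1$ assigns a closed set $\cM(I)\subseteq\R^{2d}$ to every set $I$ of at most $k$ walls. For a finite set $E$ of walls, it certifies
\[
\cC(E)=\bigcap_{I\subseteq E,\ |I|\le k}\cM(I).
\]
The design has price $\kappa\ge1$ if, for every finite $E$,
\[
\cV_a(\cS_E)\subseteq\cC(E)\subseteq\cS_E\times\R^d
\]
and $\cC(E)$ is control invariant under $|u|\le\kappa a$.
\end{definition}

Here $\cM(I)$ is the safe set of whatever barriers are built from the constraints in $I$ alone. The usual practice has order one. Rescaling time shows that $(q,v)\in\cV_{\kappa a}(\cS)$ if and only if $(q,v/\sqrt\kappa)\in\cV_a(\cS)$. A design of price $\kappa$ therefore needs no verification, and it admits at least the fraction $\kappa^{-1/2}$ of every velocity that is viable for the available actuator. The problem is to find the least order at which the price is finite.

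\section{Proposed solutions}

\subsection{Braking barriers of implied walls}

The braking barrier of a wall is
\begin{equation}\label{eq:braking}
h_{\nu,b}(q,v)=b-\nu^\top q-\frac{(\nu^\top v)_+^2}{2a}.
\end{equation}
We call a wall \emph{implied} by $\cS$ if it contains $\cS$. For a closed convex set $\cS$, define
\begin{equation}\label{eq:W}
\cW_a(\cS)=\Big\{(q,v):\dist(q+tv,\cS)\le\frac{at^2}{2}\ \ \forall t\ge0\Big\}.
\end{equation}

\begin{proposition}\label{prop:W}
Let $\cS$ be closed and convex. Then:
\begin{enumerate}
\item $(q,v)\in\cW_a(\cS)$ if and only if $h_{\nu,b}(q,v)\ge0$ for all implied walls. In \eqref{eq:W} it suffices to test $0\le t\le|v|/a$.
\item $\cV_a(\cS)\subseteq\cW_a(\cS)\subseteq\cS\times\R^d$.
\item For every finite set $E$ of walls,
\[
\cW_a(\cS_E)=\bigcap_{I\subseteq E,\ |I|\le d}\cW_a(\cS_I).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $r\ge0$, separation shows that $\dist(z,\cS)\le r$ if and only if $\nu^\top z-b\le r$ for all implied walls. The minimum of $b-\nu^\top(q+tv)+at^2/2$ over $t\ge0$ equals $h_{\nu,b}(q,v)$ and is attained at $t=(\nu^\top v)_+/a\le|v|/a$. This proves 1).

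A trajectory with $|u|\le a$ stays within $at^2/2$ of $q+tv$, which gives the first inclusion in 2). The second is the case $t=0$ of \eqref{eq:W}.

In 3), the left side is contained in the right side by monotonicity. Let $(q,v)$ belong to the right side. Taking $t=0$ shows that $q$ lies in every wall. Fix $t$, and consider the walls together with the ball $q+tv+(at^2/2)\B$. Any $d+1$ or fewer of these sets intersect: by assumption if the ball is among them, and at $q$ otherwise. By Helly's theorem all of them intersect, which is \eqref{eq:W}.
\end{proof}

Condition \eqref{eq:W} allows a different maneuver for each look-ahead time $t$. It remains to show that one bounded input serves all look-ahead times at once.

\subsection{Correcting the velocity}

Throughout this subsection, $\cS$ is nonempty, closed and convex.

\begin{proposition}\label{prop:acute}
Let $q,w\in\R^d$ and $e(t)=q+tw-\pi_\cS(q+tw)$. If $0<t<t'$ and
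\[
(1-t/t')\dist(q,\cS)<|e(t)|,
\]
then $e(t)^\top e(t')>0$.
\end{proposition}

\begin{proof}
Put $z=q+tw$, $z'=q+t'w$ and $\nu=e(t)/|e(t)|$. The affine function $\psi(y)=\nu^\top(y-\pi_\cS(z))$ is nonpositive on $\cS$. Hence $\psi(y)\le\nu^\top(y-\pi_\cS(y))$ for every $y$. Since $z=(1-t/t')q+(t/t')z'$, we obtain
\[
|e(t)|=\psi(z)\le(1-t/t')\dist(q,\cS)+(t/t')\,\nu^\top e(t').
\]
The hypothesis forces the last term to be positive.
\end{proof}

We now project the velocity onto the set of admissible velocities, as in Moreau's catching-up scheme \cite{moreau}. Proposition~\ref{prop:acute} bounds the length of this correction independently of $\cS$.

\begin{proposition}\label{prop:step}
Let $0<t_1<\dots<t_J$ and $\beta\ge0$. Suppose that $q,v\in\R^d$ and $r_1,\dots,r_J$ satisfy, for all $j$,
\begin{align}
(1-t_1/t_J)\dist(q,\cS)&<r_j,\label{eq:start}\\
\dist(q+t_jv,\cS)&\le r_j+\beta t_j.\label{eq:excess}
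\end{align}
Then there is $w$ with $\dist(q+t_jw,\cS)\le r_j$ for all $j$ and
\[
|w-v|\le\beta\sqrt{\min(d,J)}.
\]
\end{proposition}

\begin{proof}
The constraints on $w$ are convex. By \eqref{eq:start}, the vector $(\pi_\cS(q)-q)/t_J$ satisfies all of them strictly. Let $w$ be the feasible point nearest to $v$, and define $e(t)$ as in Proposition~\ref{prop:acute}.

An active constraint has $|e(t_j)|=r_j>0$. It is therefore differentiable at $w$, with gradient $t_j\nu_j$, where $\nu_j=e(t_j)/r_j$. The Karush--Kuhn--Tucker conditions give
\[
v-w=\sum_{j\ \mathrm{active}}\mu_j\nu_j,\qquad\mu_j\ge0.
\]
By Carath\'eodory's theorem for cones, we may assume that at most $m=\min(d,J)$ of the $\mu_j$ are nonzero.

Proposition~\ref{prop:acute} and \eqref{eq:start} give $\nu_i^\top\nu_j\ge0$ for all active $i,j$. Consequently $\sum_j\mu_j^2\le|v-w|^2$. For active $j$, convexity and \eqref{eq:excess} give
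\[
r_j+t_j\nu_j^\top(v-w)\le\dist(q+t_jv,\cS)\le r_j+\beta t_j,
\]
so $\nu_j^\top(v-w)\le\beta$. Combining the two estimates,
\[
|v-w|^2\le\beta\sum_j\mu_j\le\beta\sqrt m\,|v-w|.\qedhere
\]
\end{proof}

\subsection{A finite family of robustly compatible CBFs}

Algorithm~\ref{alg:design} samples the look-ahead time in \eqref{eq:W} on a geometric grid. The state space is not sampled.

\begin{algorithm}[h]
\caption{\texttt{BarrierDesign}}\label{alg:design}
\begin{algorithmic}[1]
\Require Nonempty compact convex $\cS$ of diameter at most $\ell$, deceleration $a>0$, tolerance $\delta>0$, ratio $\theta\in(1,2]$
\State Choose an integer $J\ge1+\dfrac{\log(3+2\ell/\delta)}{2\log\theta}$.
\State $t_j\gets\theta^{j-1}\sqrt{\delta/a}$ and $R_j\gets at_j^2/2$ for $j=1,\dots,J$.
\State $\sigma\gets t_1/t_J$, \ $t_0\gets0$, \ $R_0\gets(1+\sigma)R_1$.
\State $\tau\gets(\theta-1)t_1$, \ $\varepsilon\gets(\theta-1)^2\sigma R_1/2$.
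\State \textbf{return}, for $j=0,\dots,J$,
\Statex \quad $h_j(q,v)=R_j^2-\dist^2(q+t_jv,\cS)$, \ $\alpha_j(s)=s/\tau$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
Consider \eqref{eq:di} with $\U=\bar u\B$ and the output of Algorithm~\ref{alg:design}. Let $\cC=\{x:h_j(x)\ge0\ \forall j\}$. Then:
\begin{enumerate}
\item $\cV_a(\cS)\subseteq\cW_a(\cS)\subseteq\cC\subseteq(\cS+\delta\B)\times\R^d$.
\item If $\bar u\ge\theta a\sqrt{\min(d,J)}$, then $h_0,\dots,h_J$ are robustly compatible with level $\eta=\varepsilon R_1/\tau$ on
\[
\cD=\{(q,v):\dist(q+t_jv,\cS)<R_j+\varepsilon\ \ \forall j\}.
\]
Moreover, the input in \eqref{eq:cbf} can be chosen so that $(q+\tau v,\,v+\tau u)\in\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Property 1) follows from Proposition~\ref{prop:W} and $R_0\le2R_1=\delta$.

For Property 2), we construct an Euler step that lands strictly inside $\cC$ and then use concavity. Passing from an Euler step to continuous time in this way is standard for convex sets \cite{blanchini}.

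Fix $x=(q,v)\in\cD$. Let $q^+=q+\tau v$ and $\varphi(t)=\dist(q+tv,\cS)$. The function $\varphi$ is convex and $\tau\le t_1$, so
\begin{equation}\label{eq:zero}
\varphi(\tau)\le R_0+\varepsilon-(\theta-1)\sigma R_1\le R_0-\varepsilon.
\end{equation}
For $1\le j<J$ we have $\tau\le t_{j+1}-t_j$, and convexity gives
\begin{align}
\varphi(t_j+\tau)&\le R_j+\varepsilon+\tau\frac{R_{j+1}-R_j}{t_{j+1}-t_j}\nonumber\\
&=R_j+\varepsilon+\frac{1+\theta}{2}a\tau t_j.\label{eq:slope}
\end{align}
The choice of $J$ ensures $R_J\ge\ell+3R_1\ge\ell+R_0+2\varepsilon$. Comparing the points $q$ and $q+t_Jv$ then yields
\[
t_J|v|\le(R_0+\varepsilon)+\ell+(R_J+\varepsilon)\le2R_J=at_J^2.
\]
Since $\varphi$ is $|v|$-Lipschitz, the final bound in \eqref{eq:slope} also holds for $j=J$. Using $2\varepsilon\le(\theta-1)a\tau t_j/2$, we conclude that
\[
\dist(q^++t_jv,\cS)\le(R_j-\varepsilon)+\theta a\tau t_j,\quad1\le j\le J.
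\]

This is \eqref{eq:excess} at $q^+$, with $r_j=R_j-\varepsilon$ and $\beta=\theta a\tau$. Condition \eqref{eq:start} follows from \eqref{eq:zero} and $\varepsilon<\sigma R_1$, because
\[
(1-\sigma)(R_0-\varepsilon)=R_1-\varepsilon-\sigma(\sigma R_1-\varepsilon)<R_1-\varepsilon.
\]
Take $w$ from Proposition~\ref{prop:step} and set $u=(w-v)/\tau$. Then $|u|\le\bar u$. The state $x^+=(q^+,w)=x+\tau(v,u)$ satisfies
\[
h_j(x^+)\ge R_j^2-(R_j-\varepsilon)^2\ge\varepsilon R_1,\qquad0\le j\le J,
\]
where the case $j=0$ comes from \eqref{eq:zero}. Each $h_j$ is concave and $C^1$, so
\[
h_j(x)+\tau\nabla h_j(x)^\top(v,u)\ge h_j(x^+)\ge\varepsilon R_1.
\]
Dividing by $\tau$ gives \eqref{eq:cbf}.
\end{proof}

\subsection{The least order of a modular design}

We now remove the tolerance and solve the problem posed in Section II.

\begin{theorem}\label{thm:order}
For system \eqref{eq:di}, a design of order $k$ with finite price exists if and only if $k\ge d$. More precisely:
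\begin{enumerate}
\item For every closed convex $\cS$, the set $\cW_a(\cS)$ is control invariant under $|u|\le\sqrt d\,a$. Hence $\cM(I)=\cW_a(\cS_I)$ is a design of order $d$ and price $\sqrt d$.
\item For every $\kappa<\sqrt d$, there is an intersection $\cS$ of $d$ walls such that $\cW_a(\cS)$ is not control invariant under $|u|\le\kappa a$.
\item Let $d\ge2$ and $\kappa\ge1$, and take any state with $v\ne0$. There are $d$ walls such that any $d-1$ of them can be respected forever with $|u|\le a$, while every input with $|u|\le\kappa a$ crosses one of them by a distance of at least $L/(5\kappa^2(d-1))$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Property 1).} Let $x=(q,v)\in\cW_a(\cS)$. By Proposition~\ref{prop:W}, only the times $t\le|v|/a$ matter, and the corresponding nearest points of $\cS$ form a bounded set. Thus $x\in\cW_a(\cS')\subseteq\cW_a(\cS)$, where $\cS'$ is the intersection of $\cS$ with a large ball. We may therefore assume that $\cS$ is compact.

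Apply Theorem~\ref{thm:finite} with $\bar u=\theta a\sqrt d$ along a sequence of parameters with $\delta\to0$, $\theta\to1$ and $t_J\to\infty$. Then $\tau\to0$. For each choice, iterate the Euler step from $x$ and interpolate linearly in time. The resulting curve stays in the convex set $\cC$. Its $v$-component is $\bar u$-Lipschitz, and the derivative of its $q$-component differs from the $v$-component by at most $\tau\bar u$.

By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a solution of \eqref{eq:di} with $|u|\le\sqrt d\,a$. Every $t\ge0$ is a limit of grid times $t_j$ with $j\ge1$. The inequalities $\dist(q+t_jv,\cS)\le at_j^2/2$ pass to the limit, so this solution stays in $\cW_a(\cS)$. The statement about the design now follows from Proposition~\ref{prop:W}.

\emph{Property 2).} Rescale so that $a=1$, and fix $\gamma\in(0,1)$. Choose unit vectors $\nu_1,\dots,\nu_d$ with $\nu_i^\top\nu_j=\gamma$ for $i\ne j$. They exist and are independent, since this Gram matrix is positive definite. Put $\omega_j=(4/\gamma)^j$, define $v$ by $\nu_j^\top v=\omega_j$, and let
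\[
\cS=\{p:\nu_j^\top p\le\omega_j^2/2,\ j=1,\dots,d\}.
\]
For $t>0$, the point $tv-t^2\nu_i/2$ lies in $\cS$ if and only if
\[
\nu_j^\top\nu_i\ge2\omega_j/t-(\omega_j/t)^2\quad\forall j.
\]
The right side never exceeds $1$. It exceeds $\gamma$ only if $\omega_j/t\in(\gamma/2,2)$, which happens for at most one $j$. Taking $i$ to be that index, or any index if there is none, shows that $(0,v)\in\cW_1(\cS)$.

Consider a trajectory from $(0,v)$ that stays in $\cW_1(\cS)$ with $|u|\le\kappa$. By \eqref{eq:braking}, for small times $s$,
\[
\nu_j^\top v(s)\le\sqrt{\omega_j^2-2\nu_j^\top q(s)}=\omega_j-s+O(s^2).
\]
Summing over $j$ and letting $s\to0$ gives $\kappa|\sum_j\nu_j|\ge d$, that is, $\kappa^2\ge d/(1+\gamma(d-1))$. If $\kappa<\sqrt d$, this fails for small $\gamma$.

\emph{Property 3).} Translate and rescale so that $q=0$ and $a=|v|=1$, whence $L=1/2$. Let $\xi_1,\dots,\xi_d$ be the vertices of a regular simplex on the unit sphere of $v^\perp$. They satisfy $\sum_i\xi_i=0$ and $\xi_i^\top\xi_j=-1/(d-1)$ for $i\ne j$. With $b=1/(4\kappa)$ and $\phi=2b/(d-1)$, consider the walls
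\begin{equation}\label{eq:funnel}
(\xi_i+\phi v)^\top p\le\phi b,\qquad i=1,\dots,d.
\end{equation}
The constant input $u=\xi_j$ respects every wall $i\ne j$, because
\[
\phi t-\frac{t^2}{2(d-1)}\le\frac{\phi^2(d-1)}2=\phi b.
\]
On the other hand, $|u|\le\kappa$ implies $v^\top q(1/\kappa)\ge1/(2\kappa)=2b$. Averaging over $i$ shows that one inequality in \eqref{eq:funnel} is then violated by at least $\phi b=L/(4\kappa^2(d-1))$. As $|\xi_i+\phi v|\le5/4$, the stated distance follows.

Finally, suppose that a design of order $k<d$ has price $\kappa$, and let $E$ be the walls \eqref{eq:funnel}. For each $I\subseteq E$ with $|I|\le k$, the state lies in $\cV_a(\cS_I)\subseteq\cC(I)\subseteq\cM(I)$. It thus lies in $\cC(E)$, although it cannot be kept in $\cS_E\times\R^d$. This is a contradiction.
\end{proof}

The obstruction in Property 3) concerns the certified set itself. It persists if the class $\mathcal K$ functions are tuned after all walls are known.

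\subsection{Spherical obstacles}

Let $\cS$ be closed and convex. Let $\cF$ be obtained from $\cS$ by removing any family of open balls, with centers $c_i$ and radii $\rho_i$. The balls may overlap. For each position $q$, define the cell
\begin{equation}\label{eq:cell}
\cS(q)=\{p\in\cS:|p-c_i|^2-\rho_i^2\ge|p-q|^2\ \ \forall i\}.
\end{equation}
Power cells of this kind are used for navigation in \cite{arslan}. Each inequality in \eqref{eq:cell} is affine in $p$, so $\cS(q)$ is a closed convex subset of $\cF$. It contains $q$ exactly when $q\in\cF$. Set
\[
\widehat\cW=\{(q,v):(q,v)\in\cW_a(\cS(q))\}.
\]
For finitely many walls and balls, each constraint contributes one half-space to $\cS(q)$ when $q\in\cF$. By Proposition~\ref{prop:W}, $\widehat\cW$ again combines at most $d$ constraints at a time.

\begin{theorem}\label{thm:obstacles}
For system \eqref{eq:di}, the following hold.
\begin{enumerate}
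\item $\cF\times\{0\}\subseteq\widehat\cW\subseteq\cF\times\R^d$, and $\widehat\cW$ is control invariant under $|u|\le\sqrt d\,a$.
\item $\widehat\cW$ contains every state from which some input with $|u|\le a$ keeps the position in $\cS$ and outside the balls enlarged to radii $\sqrt{\rho_i^2+9L^2}$. Here $L$ is the stopping distance of that state.
\item Let $d\ge3$, $k\ge1$ and $\kappa\ge1$. There is $\zeta>0$ such that, for every state with $v\ne0$ and every $\rho\ge L$, some finite family of balls of radius $\rho$ has two properties. Any $k$ of them can be avoided with $|u|\le a$, even when enlarged to radius $\sqrt{\rho^2+\zeta L^2}$. Yet every input with $|u|\le\kappa a$ enters one of them.
\end{enumerate}
\end{theorem}

The extra clearance in 2) is at most $9L^2/(2\rho_i)$. By 3), a design of any fixed order and with any fixed acceleration bound can improve only the constant when $d\ge3$.

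\begin{proof}
\emph{Property 1).} The inclusions hold because $q\in\cS(q)$ if and only if $q\in\cF$. Let $(q_0,v_0)\in\widehat\cW$. If $v_0=0$, take $u=0$. Otherwise, use Theorem~\ref{thm:order} to remain in $\cW_a(\cS(q_0))$ for the time $T=|v_0|/(4\sqrt d\,a)$.

For $0<s\le T$, both $v(s)$ and $(q(s)-q_0)/s$ lie within $|v_0|/4$ of $v_0$. The angle between them is therefore at most $2\arcsin(1/4)<30^\circ$. For $0\le t\le|v(s)|/a$, there is $p\in\cS(q_0)$ with
\[
|p-q(s)-tv(s)|\le at^2/2\le t|v(s)|/2.
\]
The vector $p-q(s)$ is thus zero or within $30^\circ$ of $v(s)$. It follows that $(p-q(s))^\top(q(s)-q_0)\ge0$, and so $|p-q(s)|\le|p-q_0|$. By \eqref{eq:cell}, $p\in\cS(q(s))$. Proposition~\ref{prop:W} now gives $(q(s),v(s))\in\widehat\cW$.

Repeat this step from the state reached at time $T$. If the durations have infinite sum, we are done. If their sum is finite, the speed tends to zero, since each duration is proportional to the initial speed of its step. The state then reaches the closed set $\cF\times\{0\}$ in finite time, and we continue with $u=0$.

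\emph{Property 2).} Let $y(t)$ be the position along the assumed trajectory. For $t\le|v|/a$ we have $|y(t)-q|\le3L$, so $y(t)\in\cS(q)$. Also $|y(t)-q-tv|\le at^2/2$, and Proposition~\ref{prop:W} applies.

\emph{Property 3).} Normalize to $q=0$ and $a=|v|=1$, and put $b=1/(4\kappa)$. Write $\R^d=\R^{d-1}\times\R$, with $v$ and a unit vector $\xi\perp v$ in the first factor. The $k+1$ trajectories
\[
y_j(t)=tv+\frac jk\frac{t^2}2\xi,\qquad j=0,\dots,k,
\]
have $|u|\le1$, and their paths meet only at the origin. Their parts in the shell $b/2\le|z|\le3b/2$ are disjoint compact sets. Choose $0<r\le b/4$ so that the distances between these sets exceed $4r$.

Cover the sphere $|z|=b$ in $\R^{d-1}$ by finitely many open balls of radius $r$, with centers $z_i$ on the sphere. As obstacles, take the balls of radius $\rho$ centered at $(z_i,\pm H)$, where $H=\sqrt{\rho^2-r^2}\ge1/4$. Set $\zeta=12r^2$. An enlarged obstacle meets $\R^{d-1}\times\{0\}$ in the ball of radius $2r$ around $z_i$, so it meets at most one $y_j$. Any $k$ enlarged obstacles therefore leave some $y_j$ free.

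If $|u|\le\kappa$, the first component of the position reaches the sphere $|z|=b$ by time $1/\kappa$. Until then, the last component has magnitude at most $1/2\le2H$. Every point $(z,z')$ with $|z-z_i|<r$ and $|z'|\le2H$ lies in one of the two obstacles at $z_i$. The trajectory thus enters an obstacle.
\end{proof}

\section{Discussions}

\subsection{Computational cost}

With $e_j=q+t_jv-\pi_\cS(q+t_jv)$, the CBF conditions of Algorithm~\ref{alg:design} read
\[
2e_j^\top(v+t_ju)\le(R_j^2-|e_j|^2)/\tau,\qquad j=0,\dots,J.
\]
One evaluation of the safety filter takes $J+1$ projections onto $\cS$ and one convex program in $u$. For a polytope, each projection is a QP, and the $d$-element sets of walls are never enumerated. To remain inside a prescribed polytope, one applies the algorithm after moving its walls inward by $\delta$. The gain $1/\tau$ grows like $\delta^{-1/2}$.

For $\theta=2$ and the least admissible $J$, the factor $\theta\sqrt{\min(d,J)}$ is $O(\sqrt{\log(3+\ell/\delta)})$ in every dimension.

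\subsection{Other input sets}

Suppose that $\U=-\U$ has nonempty interior. By John's ellipsoid theorem, there are linear coordinates in which $\bar u\B\subseteq\U\subseteq\sqrt d\,\bar u\B$. With $a=\bar u/\sqrt d$, the set $\cW_a(\cS)$ is control invariant for $\U$ and contains the viability kernel for $\U/d$. Box constraints on the input are therefore covered with price at most $d$.

If one only asks whether a given state can be kept safe, the dependence on $d$ disappears. The next result is of the same type as the finiteness principles for smooth selection in \cite{fil}, here with an absolute constant and the least possible number of constraints.

\begin{proposition}\label{prop:three}
Consider \eqref{eq:di} with $\U=-\U$, a state $(q,v)$, and finitely many walls. If every set of at most $d$ walls can be respected forever with inputs in $\U$, then all walls can be respected forever with inputs in $3\U$.
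\end{proposition}

\begin{proof}
Let $\cS$ be the intersection of the walls and $t_j=4^j$, $j\in\mathbb Z$. The Helly argument in Proposition~\ref{prop:W} gives points $p_j\in\cS\cap(q+t_jv+(t_j^2/2)\U)$. Their piecewise linear interpolant $z(t)$ lies in $\cS$. On $[t_j,t_{j+1}]$ its slope belongs to $v+(17t_j/6)\U$, so the jump of the slope at $t_j$ belongs to $(85t_j/24)\U$.

The intervals $[2t_j/5,8t_j/5]$ are centered at $t_j$ and tile $(0,\infty)$. On each of them, replace $z$ by the quadratic B\'ezier curve with control points $z(2t_j/5)$, $p_j$ and $z(8t_j/5)$. The new curve lies in $\cS$ and is $C^1$. Its acceleration is the jump divided by $6t_j/5$, and so belongs to $(425/144)\U\subseteq3\U$. Its position and velocity tend to $(q,v)$ as $t\to0$.
\end{proof}

\subsection{Nonlinear dynamics}

Consider $\ddot q=F(q,v)+G(q,v)u$ with $F,G$ locally Lipschitz. If $F+G\U$ contains $\sqrt d\,a\B$ at every state of $\cW_a(\cS)$, this system can follow the trajectories of Theorem~\ref{thm:order}. Hence $\cW_a(\cS)$ is control invariant for it as well.

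For example, take a fully actuated manipulator whose gravity torque lies in the interior of $\U$ on a compact joint range of diameter $\ell$. For convex $\cS$ in that range, \eqref{eq:braking} with $\nu=v/|v|$ gives $|v|^2\le2a\ell$ on $\cW_a(\cS)$. The inertial and Coriolis torques are therefore $O(a)$. One sufficiently small value of $a$ serves all closed convex $\cS$ in the joint range.

\subsection{What one barrier per constraint can achieve}

For general systems, a library of barriers that never conflict is always dominated by a single backup behavior.

\begin{proposition}\label{prop:backup}
Let $f,g$ in \eqref{eq:sys} have linear growth. Consider any family $(h_\lambda,\alpha_\lambda,\cD_\lambda)$, where $\cD_\lambda$ is open and contains $\cC_\lambda=\{h_\lambda\ge0\}$. Suppose that every finite subfamily is compatible on the intersection of its sets $\cD_\lambda$. Then there is one semiflow $\Phi$ of admissible trajectories, possibly discontinuous in $x$, that leaves every $\cC_\lambda$ invariant.
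\end{proposition}

\begin{proof}
Let $\cK(x)$ be the set of $u\in\U$ that satisfy the CBF condition for all $\lambda$ with $x\in\cD_\lambda$. It is convex, and it is nonempty by compactness of $\U$. Its graph is closed because the $\cD_\lambda$ are open. The inclusion $\dot x\in f(x)+g(x)\cK(x)$ is thus upper semicontinuous, with nonempty compact convex values and linear growth. Its solutions on $[0,\infty)$ from each point form a nonempty set that is compact for locally uniform convergence \cite{aubin}. No solution leaves $\cC_\lambda$, since $\dot h_\lambda>0$ almost everywhere while $x\in\cD_\lambda\setminus\cC_\lambda$.

We apply Krylov's selection method, in the form given in \cite{cardona}. The solution family is closed under time shifts and concatenation. From each initial point, retain successively the maximizers of the functionals $\int_0^\infty e^{-jt}\tanh x_i(t)\,dt$, for integers $j\ge1$ and $1\le i\le n$. By the principle of optimality, both closure properties persist. By compactness, some solution survives all steps, and by the Weierstrass approximation theorem it is unique. Closure under shifts is then the semiflow property.
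\end{proof}

If $h_\lambda$ enforces a constraint $x\in X_\lambda$, it follows that $\cC_\lambda$ lies in the backup set $\{x:\Phi_t(x)\in X_\lambda\ \forall t\ge0\}$. Theorem~\ref{thm:order} shows that already for a planar point mass, no single backup behavior has finite price.

\section{Case studies}

Both examples are worked out analytically.

\begin{example}
Consider the planar wedge with walls $\nu_\pm^\top q\le0$, where $\nu_\pm=(\sin\vartheta,\pm\cos\vartheta)$. Let $q=(-b,0)$ and $v=(w,0)$ with $b,w>0$. The two braking barriers allow $w^2\le2ab/\sin\vartheta$. At equality they require $\nu_\pm^\top u\le-a$, and hence $|u|\ge a/\sin\vartheta$. For $\vartheta=1^\circ$ this is more than $57a$.

With a given bound $\bar u$, these two barriers can be compatible only if $a\le\bar u\sin\vartheta$. Far from the apex, this limits the approach speed toward a wall to about $13\%$ of what full braking permits.

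The implied wall $q_1\le0$ excludes the conflicting states, as it requires $w^2\le2ab$. With all implied walls, Theorem~\ref{thm:order} allows $a=\bar u/\sqrt2$ for every $\vartheta$. At least $2^{-1/4}>84\%$ of every viable velocity is then admitted.
\end{example}

\begin{example}
Let $\cS\subset\R^3$ be a polytope of diameter $20$\,m with any number of facets, and let $\delta=1$\,cm. For $\theta=1.2$, Algorithm~\ref{alg:design} allows $J=24$. The $25$ barriers are robustly compatible for $a=\bar u/(1.2\sqrt3)$, and they admit at least $69\%$ of every velocity that is viable in $\cS$. For $\theta=2$ one may take $J=7$. These eight barriers are robustly compatible for $a=\bar u/(2\sqrt7)$, and this holds in every dimension.
\end{example}

\section{Conclusions}

For the double integrator in $\R^d$ with half-space position constraints, a modular design can be guaranteed invariant at a bounded loss of actuation exactly when it may combine $d$ constraints at a time. Braking barriers on the implied walls achieve this with the factor $\sqrt d$. For compact convex sets and a positive tolerance, they reduce to a short list of robustly compatible CBFs that needs no offline check. The invariance guarantee extends to spherical obstacles.

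Two questions remain open. The factor $\sqrt d$ is sharp for the sets $\cW_a(\cS)$, but we do not know whether another design of order $d$ has a smaller price. Proposition~\ref{prop:acute} also relies on the unforced motion being a straight line, so constraints of relative degree three or more need a different argument.

\end{document}
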